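# Diffusion Probabilistic Models Identify Every Graph with a Constant Number of Node Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the expressive power of diffusion models whose denoiser is a graph neural network (GNN). Jang et al. proved that such a model, DPM-SNC, distinguishes more graphs than the 1-WL test. We prove that it distinguishes all graphs from one sample, with a number of node labels that does not depend on the graph size. On graphs with at most $n$ nodes, $O(n^2\log(n/\delta))$ reverse steps produce a labeling whose 1-WL color determines the graph with probability at least $1-\delta$. Independent uniform labels from a fixed alphabet are known to need exponentially many samples for this task. We deduce that polynomially many steps suffice to sample any equivariant joint distribution of node classes on connected graphs. We also construct one fixed, one-layer denoiser whose label histograms along a run of polynomial length reconstruct a graph of any size.

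## 1 Introduction

In this paper, we ask how much a GNN gains from being run as the denoiser of a diffusion probabilistic model (DPM). A message-passing GNN is bounded by the 1-dimensional Weisfeiler-Lehman (1-WL) test [2, 3]. Jang et al. [1] introduced DPMs for structured node classification (DPM-SNC). Their Theorem 1 states that DPM-SNC, with a GNN as powerful as 1-WL, distinguishes strictly more graphs than that GNN. Their proof compares exact output distributions and uses the diffusion only as a source of random node features.

However, the power of random features depends on their precision. Features that act as unique identifiers distinguish all graphs [4]. Features with a bounded number of values need exponentially many samples on some pairs of graphs [8]. An analysis that treats the latent labels as independent uniform noise cannot avoid this obstacle.

**Contribution.** We show that the reverse process avoids it. Over many steps, the denoiser can arrange a few bits per node so that neighborhood sums record its earlier random choices. Our results are as follows.

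- With the same kind of denoiser as in [1], constantly many labels and polynomially many steps, one final sample determines the graph up to isomorphism (Theorem 1).
- On connected graphs, DPM-SNC approximates exactly the equivariant joint distributions of node classes, and polynomially many steps suffice (Corollary 1). Jang et al. left the expressive power for structured prediction as future work.
- If the label histograms along the run are observed, one fixed message-passing layer with a global readout reconstructs graphs of all sizes (Theorem 2).

## 2 Related Work

**Random node features.** Random features and colorings strengthen GNNs [5, 6] and make them universal on graphs of bounded size [4, 7]. With recurrence, they simulate polynomial-time algorithms on connected graphs [9]. The universality results rely on node identifiers, whose range grows with the graph. The closest quantitative result is due to Nerem et al. [8]. They construct non-isomorphic connected $n$-node pairs with the following property: a test that sees the 1-WL outcomes of $s$ independent uniform $q$-colorings and errs with probability at most $1/3$ needs
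$$q^{10}\log(3s)=\Omega(n).\tag{1}$$
We obtain $q=O(1)$ and $s=1$ for all pairs by drawing the coloring from a reverse process.

**Individualization and refinement.** Franks et al. [10] use this graph isomorphism technique to initialize GNNs. The decomposition behind Theorem 1 individualizes a node, refines, complements dense pairs of color classes, and passes to components. This scheme is classical; see the sections of Goldberg [11] and the flips of Kiefer et al. [12]. We add a rule for choosing the individualized nodes, a constant-size encoding of those choices, and a denoiser that produces the encoding. Theorem 2 uses Hopcroft's smaller-half principle [13].

**Networks of finite automata.** Finite-state processors can map a network of bounded degree [14], and can simulate a linear-space Turing machine on one [15]. Theorem 2 assumes neither a degree bound nor port numbers. It uses two standard devices: leader election by coin tossing, and counters stored in unary across the nodes [16].

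## 3 Diffusion Probabilistic Models with Finitely Many Labels

In this section, we define the reverse process (Section 3.1) and the two classes of denoisers that we study (Section 3.2).

### 3.1 Reverse process

A graph $G=(V,E,\boldsymbol x)$ is finite, simple and undirected. Its node attributes lie in a finite set, and isomorphisms preserve them. We write $N(v)$ for the neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. Throughout, $n\ge2$ bounds the number of nodes and $0<\delta\le1/2$.

Labels take $q$ values. The process starts with all labels of $\boldsymbol y^{(T)}$ equal, as in absorbing-state diffusion [17], and follows
$$p(\boldsymbol y^{(t-1)}\mid \boldsymbol y^{(t)},G)=\prod_{v\in V}p(y_v^{(t-1)}\mid \boldsymbol y^{(t)},G),\qquad t=T,\dots,1.$$
Only the labels are carried from one step to the next. A denoiser that sees $t$ can start from any prior, because its first step can overwrite the labels.

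### 3.2 Denoisers

Run 1-WL for $2n$ rounds from the colors $(x_v,y_v)$. The multiset of resulting node colors is the *graph color* $\chi(G,\boldsymbol y)$.

A **1-WL-GNN denoiser** draws the new label of $v$ from an arbitrary function of $t$ and the color of $v$. There are finitely many colors for fixed $n$, so a GNN with injective aggregation and a time embedding realizes any such function [2]. It has no global readout.

A **one-layer denoiser** draws the new label of $v$ from
$$f\Big(y_v,\ \sum_{u\in N(v)}e(y_u),\ \sum_{u\in V}e(y_u)\Big),\tag{2}$$
where $e$ is the one-hot encoding and $f$ is a ReLU network that outputs a probability vector. This is one aggregate-combine-readout layer [18]. The *histogram* at time $t$ is the multiset of pairs $(x_v,y_v^{(t)})$.

## 4 Storing Random Choices in Neighborhood Sums

Both constructions repeatedly select a node, called a *pivot*, and split sets of nodes by adjacency to it. They must later recognize which pivot was selected at which stage. There can be linearly many pivots, so this information does not fit in a pivot's own label.

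**Weights.** We give each node a weight $w(u)\in\{-8,\dots,8\}$ and write $w(S)=\sum_{u\in S}w(u)$. Suppose that a new pivot $v$ splits a set $D$ that no earlier pivot has split. Moving weight between $D\cap N(v)$ and $D\setminus N(v)$ changes $w(N(v))$ and preserves the neighborhood sums of all earlier pivots. We can therefore write a number into $w(N(v))$ without erasing earlier numbers.

**Capacity.** We maintain $|w(D)|\le8\sqrt{|D|}$ on the sets that may still be split. By concavity, a split whose smaller side has $m$ nodes leaves at least $2\sqrt m$ consecutive values to choose from, however many splits came before it. The main task is to select pivots so that the number each must store fits this capacity.

## 5 Theoretical Analysis

Jang et al. say that DPM-SNC distinguishes $G$ and $H$ when the distributions of the graph color differ. Our main theorem makes these distributions almost disjoint for every non-isomorphic pair.

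**Theorem 1.** *There is an absolute constant $q$ with the following property. For all $n$ and $\delta$, there are a 1-WL-GNN denoiser with $q$ labels, a number of steps $T=O(n^2\log(n/\delta))$, and a map $\operatorname{Dec}$ such that every graph $G$ with at most $n$ nodes satisfies*
$$\Pr\big[\operatorname{Dec}(\chi(G,\boldsymbol y^{(0)}))\cong G\big]\ge1-\delta.$$
*In particular, for non-isomorphic graphs with at most $n$ nodes, the distributions of the graph color have total variation distance at least $1-2\delta$.*

The proof is in Appendix B. We decompose $G$ recursively and tag each pivot with the total size of the smaller sides of its splits. We choose pivots for which this quantity has strictly decreased, which lets 1-WL recognize the pivot of every part of the decomposition. A large tag comes with large splits, so there is always room to store it.

The analysis in [1] applies equally to other latent variable models. By (1), Theorem 1 has no analog for a model that applies 1-WL to independent uniform $q$-valued latents, even with polynomially many samples.

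We next turn to node classification. A family of distributions $\pi(\cdot\mid G)$ on $\{1,\dots,C\}^V$ is *equivariant* if every isomorphism $G\to H$ carries $\pi(\cdot\mid G)$ to $\pi(\cdot\mid H)$. The output of a DPM with a GNN denoiser is equivariant. On connected graphs, this is the only restriction.

**Corollary 1.** *For every equivariant $\pi$ and all $n,\delta$, there is a 1-WL-GNN denoiser with $O(C)$ labels and $T=O(n^3\log(n/\delta))$ steps such that, on every connected $G$ with at most $n$ nodes, a designated coordinate of the final labels has joint distribution within total variation distance $\delta$ of $\pi(\cdot\mid G)$.*

Known labels can be included in the attributes, so this covers the transductive setting.

The denoiser in Theorem 1 is deep and depends on $n$. Both features can be removed if the whole run is observed.

**Theorem 2.** *There are a single one-layer denoiser, independent of $t$, $n$ and $\delta$, and a polynomial-time decoder with the following property. For some $T=O(n^5\log(n/\delta))$ and every graph $G$ with at most $n$ nodes, the decoder, given only the histograms of one run, returns a graph isomorphic to $G$ with probability at least $1-\delta$. Otherwise it reports failure.*

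The proof is in Appendix C. The denoiser performs a depth-first search over splits and recovers the order of its stack from neighborhood sums. Polynomially many steps are necessary here. On unattributed $n$-node graphs there are at most $(n+1)^{q(T+1)}$ histogram sequences and at least $2^{\binom n2}/n!$ isomorphism types, so $T=\Omega(n^2/\log n)$.

One layer also suffices if we compare exact distributions of the final output.

**Corollary 2.** *Allow $f$ in (2) to depend on $t$ and $x_v$. For every $n$, there is such a denoiser with $O(1)$ labels and $O(n^5\log n)$ steps for which the probability that a designated bit ends at zero on every node differs between any two non-isomorphic graphs with at most $n$ nodes.*

We remark that Theorems 1 and 2 transfer to Gaussian reverse steps with variances in $(0,1]$ and a standard normal prior. In both constructions, a label consists of an integer $s$, initially $0$ and updated deterministically, and a fresh fair coin. Use the mean $\Delta s$. From a real label $y$, read $s$ by rounding $y/\Delta$, and read the coin from the sign of $y-\Delta s$. The two runs agree unless some noise variable reaches $\Delta/2$ in absolute value, which has probability at most $2n(T+1)e^{-\Delta^2/8}$. The denoiser still reads only constantly many levels of each label.

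## 6 Conclusion and Discussion

We have shown that a reverse process with constantly many labels identifies every graph from one sample in polynomially many steps. It would be interesting to know whether two labels suffice, and whether the conclusion of Theorem 1 holds with the one-layer denoisers of Theorem 2.

**Limitations.** Our results concern expressive power. We report no experiments and do not claim that training finds these denoisers. The constants are not optimized. Theorem 1 and Corollary 1 do not bound the network width or the cost of $\operatorname{Dec}$. The decoder of Theorem 2 returns a copy of the graph and not a canonical form, so it gives no new algorithm for graph isomorphism.

## A Preliminaries

**Weights.** Let $b(m)=\lfloor8\sqrt m\rfloor$. An integer $\sigma$ is *admissible* for a set $D$ if $|\sigma|\le b(|D|)$. Since $b(m)\le 8m$, every admissible total can be realized with weights in $\{-8,\dots,8\}$: visit the nodes in any order and give each the remaining total, clipped to this range.

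**Lemma 1.** *Let $\sigma$ be admissible for $A\sqcup B$. The integers $s$ such that $s$ is admissible for $A$ and $\sigma-s$ is admissible for $B$ form a nonempty interval whose endpoints differ by at least $2\sqrt{\min(|A|,|B|)}$.*

*Proof.* Let $l\le h$ be the two sizes. The case $l=0$ is immediate. Otherwise, the upper endpoint minus the lower endpoint equals $\min\{2b(l),\,b(l)+b(h)-|\sigma|\}$. The first term is at least $2\sqrt l$. Since $\sqrt{l+h}-\sqrt h\le\sqrt l/2$, the second is at least
$$b(l)+b(h)-b(l+h)\ge4\sqrt l-2\ge2\sqrt l.\qquad\square$$

**Equitable colorings.** A coloring is *equitable* if nodes of equal color have equally many neighbors of each color. The 1-WL algorithm computes the coarsest equitable refinement of its input. We always use $2n$ rounds, which suffices on the disjoint union of two graphs. We name its colors by their nested tuples and order these names in a fixed way.

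A coloring of $G\sqcup H$ is *balanced* if it is equitable and each color occurs equally often on the two sides. Two colored graphs have the same graph color exactly when some balanced coloring refines their initial colors. We then call them *equivalent*. Complementing all adjacencies between two color classes, or inside one class, preserves equitability. Doing this within each of $G$ and $H$ preserves balancedness.

**Lemma 2.** *(a) In an equitably colored graph, two components that share a color have proportional color counts. The counts are equal if each component has a color that occurs in it exactly once.*

*(b) Suppose that a coloring of $F\sqcup\tilde F$ is balanced and that every component has a color occurring in it exactly once. Then the components of $F$ can be matched with those of $\tilde F$ so that matched components have equal color counts.*

*Proof.* Let $d_{cc'}$ be the number of neighbors of color $c'$ of a node of color $c$. In every component, the color counts satisfy $n_cd_{cc'}=n_{c'}d_{c'c}$. By connectivity, one positive count determines all the others, which gives proportionality. If both count vectors contain a $1$, the ratio and its inverse are positive integers, so the ratio is $1$.

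For (b), group the components by their count vectors. By (a), different groups use disjoint colors. Balancedness then gives each group equally many components on the two sides. $\square$

By (a), the 1-WL color of a node determines which colors occur in its component. Among components known to contain exactly one node with a given mark, it determines the graph color of the component.

**Picking a node.** To *pick* a node from a nonempty set, its members repeatedly toss fair coins. In each round in which some remaining member has heads, those with tails withdraw. The set never becomes empty. Two nodes both survive only if their coins always agree, so more than one node remains after $r$ rounds with probability at most $n^22^{-r}$.

## B Proof of Theorem 1

The proof has three parts. We define tags that let 1-WL determine the graph (B.1), store them with constantly many labels (B.2), and generate those labels with a denoiser (B.3).

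### B.1 Tags that determine the graph

A *piece* is a set $K\subseteq V$ with an equitable coloring $\kappa_K$ of $G[K]$, whose classes we call *cells*. The pieces of depth $0$ are the components of $G$, colored by 1-WL from the attributes. For $u\in K$, define
$$a_K(u)=\sum_{\text{cells }D}\min\{|D\cap N(u)|,\ |D\setminus N[u]|\}.\tag{3}$$
This quantity is constant on each cell. The sum in (3) cannot increase when cells are split or nodes are removed.

A piece with at least two nodes is *opened* as follows.

1. Choose a pivot $v\in K$. If $K$ has a grandparent $K''$, require $a_K(v)<a_{K''}(v)$.
2. Run 1-WL on $G[K]$ from the colors $(\kappa_K(u),\mathbb I[u=v])$. Call the result $\kappa_K^*$.
3. For each pair of classes of $\kappa_K^*$, possibly equal, complement the adjacencies between them if more than half of their pairs of distinct nodes are edges. Call the resulting graph $F_K$.
4. The children of $K$ are the components of $F_K$, colored by $\kappa_K^*$.

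The coloring of a child is equitable for $F_K$. Undoing the complementations shows that it is equitable for the subgraph of $G$ induced by the child. The pivot is isolated in $F_K$, so every child is smaller than $K$. Along a branch, $a_K(u)$ is non-increasing.

The pivot of $K$ receives the *tag*
$$\tau(v)=\big(\operatorname{depth}(K)\bmod2,\ a_K(v)\big).$$
All other nodes have a blank tag. No node is a pivot twice. The decomposition is *complete* when all pieces with at least two nodes have been opened.

**Lemma 3.** *Let $K$ be a piece with at least two nodes.*

*(a) A pivot as in step 1 exists.*

*(b) If $K$ is unopened, it contains no pivot. If it is opened, its pivot is the only $u\in K$ with $\tau(u)=(\operatorname{depth}(K)\bmod2,\,a_K(u))$.*

*Proof.* (a) Suppose that $K$ has a parent $K'$ and a grandparent $K''$, and put $F=F_{K''}$. Since $K'$ is connected in $F$ and $K\subsetneq K'$, some $u\in K$ has an $F$-neighbor outside $K$.

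Each cell $D$ of $K$ lies in one class of $\kappa^*_{K''}$. Hence the number of $F$-neighbors of $u$ in $D$ is one of the two numbers in the minimum in (3). By equitability and step 3, $\deg_F(u)$ equals the sum (3) taken over the classes of $\kappa^*_{K''}$. Therefore
$$a_K(u)\le|N_F(u)\cap K|<\deg_F(u)\le a_{K''}(u).$$

(b) Pivots of proper ancestors form singleton pieces, so every pivot in $K$ belongs to $K$ or to a descendant. This proves the first statement. Let $u$ be the pivot of a proper descendant $J$ whose depth has the same parity as that of $K$. The grandparent $J''$ of $J$ is $K$ or a descendant of $K$. Thus $a_J(u)<a_{J''}(u)\le a_K(u)$, and $u$ does not have the stated tag. $\square$

**Lemma 4.** *Let $\tau$ and $\tilde\tau$ come from complete decompositions of $G$ and $H$. If $(G,\tau)$ and $(H,\tilde\tau)$ are equivalent, then $G\cong H$.*

*Proof.* We first prove a claim by induction on $|K|$. Let $K$ and $\tilde K$ be pieces of equal depth such that $(G[K],\kappa_K,\tau)$ and $(H[\tilde K],\kappa_{\tilde K},\tilde\tau)$ are equivalent. The claim is that some isomorphism $G[K]\to H[\tilde K]$ preserves the colors $\kappa$.

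This is clear for $|K|=1$. Otherwise, let $\psi$ be a balanced coloring that witnesses the equivalence. The number (3) is the same function of the $\psi$-color on both sides. By Lemma 3(b), the two pivots have the same $\psi$-color and no other node has it. Hence $\psi$ refines the colorings $\kappa^*$, and step 3 complements the same pairs of colors on both sides. So $\psi$ is balanced on $F_K\sqcup F_{\tilde K}$.

Every child $J$ has a $\psi$-color that occurs in it exactly once. This is trivial if $|J|=1$. Otherwise, nodes of $J$ with equal $\psi$-color have equal tags and equal values of $a_J$, so Lemma 3(b) shows that the color of the pivot of $J$ has this property.

Lemma 2(b) now matches the children so that $\psi$ is balanced on each matched pair. It remains balanced on the pair when the complementations are undone. By induction, matched children are isomorphic by maps that preserve $\kappa^*$. Two nodes in different children are adjacent in the original graph exactly when their pair of $\kappa^*$-colors was complemented. The union of these maps is therefore an isomorphism. It preserves $\kappa^*$ and hence $\kappa$, which proves the claim.

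Finally, take a balanced coloring that witnesses the equivalence of $(G,\tau)$ and $(H,\tilde\tau)$. It refines the colorings of the depth-$0$ pieces. As above, each such piece has a color that occurs in it once. Match these pieces by Lemma 2(b) and apply the claim. $\square$

### B.2 Storing the tags

Each node holds three weights $w_1,w_2,w_3\in\{-8,\dots,8\}$, initially zero, and a *status*. The status records whether the node is a pivot. For a pivot, it also records the parity in its tag and whether the number $a$ in its tag is zero.

For a pivot $v$ with $a\ge1$, put $M=2^{\lfloor\log_4a\rfloor+1}$. Then $M\le2\sqrt a$ and $a<M^2$. We require
$$w_1(N(v))\equiv M/2,\qquad w_2(N(v))\equiv a,\qquad w_3(N(v))\equiv\lfloor a/M\rfloor\pmod M.\tag{4}$$
The largest power of two dividing the first sum is $M/2$, and the other two sums then give $a$. So one round of 1-WL on the statuses and weights recovers all tags.

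We partition $V$ into *blocks*. An unopened piece of depth $0$ is one block. Any other two nodes share a block if they have the same deepest opened piece $J$ and the same $\kappa_J^*$-color. We say that $J$ *owns* this block. Opening a piece refines the partition into blocks.

**Lemma 5.** *Suppose that all block totals are admissible and that (4) holds for the existing pivots. When a piece $K$ is opened, both properties can be restored by changing weights only in the old blocks that meet $K$.*

*Proof.* Let $v$ be the new pivot. We first check that $N(v)$ is a union of new blocks. Inside $K$, this holds because $\kappa^*_K$ is equitable and $\{v\}$ is a class. Blocks in other components of $G$ are disjoint from $N(v)$. For any remaining block $B$, let $J$ be the lowest common ancestor of $K$ and the owner of $B$. Then $B$ lies in one class of $\kappa^*_J$ and outside the child of $J$ that contains $v$. So $v$ has no $F_J$-neighbor in $B$, and is adjacent in $G$ to all of $B$ or to none of it.

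We now assign totals in three stages, separately for each $w_i$. Every split preserves the total of the set being split and keeps all totals admissible, by Lemma 1.

1. Split each old block that meets $K$ into its part outside $K$ and the cells of $K$ that it contains. This fixes the total on $N(v)\setminus K$.
2. Split each cell $D$ into $D\cap N(v)$ and $D\setminus N(v)$.
3. Split these sets into the classes of $\kappa^*_K$.

Let $m_D$ be the term of $D$ in $a_K(v)$. In stage 2, the total on $D\cap N(v)$ can be chosen in an integer interval of length at least $2\sqrt{m_D}$, independently for each cell. So the total on $N(v)$ ranges over an integer interval of length at least
$$\sum_D2\sqrt{m_D}\ge2\sqrt{a_K(v)}.$$
If $a_K(v)\ge1$, this is at least $M$, and we choose the residues in (4).

We then realize the new totals by weights. The neighborhood of each earlier pivot is a union of old blocks, whose totals are unchanged. So (4) still holds for the earlier pivots. $\square$

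We make all choices of totals in this proof by a fixed rule, treating the sets in the order of their color names.

### B.3 Generating the labels

Each component of $G$ runs the following loop on its own. All nodes are initially *unsettled*.

> **Algorithm 1.** While the component has an unsettled node:
>
> 1. Pick an unsettled node $z$ and mark it. Let $K$ be the deepest piece containing $z$.
> 2. If $K=\{z\}$, settle $z$, clear the mark, and start the next iteration.
> 3. Otherwise, pick and mark a pivot $v$ among the permitted nodes of $K$.
> 4. Pick the nodes of the blocks meeting $K$ one at a time. Each writes its new weights from Lemma 5 into a spare copy of the weight fields.
> 5. In one step, install the new weights, set the status of $v$, and clear the marks.

Each iteration settles a node or creates a pivot. So there are at most $2n$ iterations and $O(n^2)$ picks, and the final decomposition is complete. A label holds two copies of the weights, the status, a constant number of flags, the current position in the algorithm, and a coin. The number of labels is thus an absolute constant.

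**Lemma 6.** *A 1-WL-GNN denoiser executes Algorithm 1 on all components in $O(n^2\log(n/\delta))$ steps, with probability at least $1-\delta$.*

*Proof.* Use $t$ to divide time into windows of $r+O(1)$ steps, each containing at most one pick of $r$ rounds. The color of a node tells it whether its component has an unsettled node, and whether some candidate in its component has heads. So the denoiser can test the loop condition and run the picks. With $r=O(\log(n/\delta))$, a union bound shows that all picks leave exactly one node with probability at least $1-\delta$. We assume this from now on.

While $z$ is marked, Lemma 2(a) shows that each node's color determines the graph color of its component. It therefore determines the *quotient*: the colors, their multiplicities, and the numbers of neighbors between colors. The following operations can be carried out on the quotient of an equitable coloring:

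- restricting to a union of classes;
- running 1-WL from a coarser coloring;
- complementing adjacencies between unions of classes;
- taking the union of the components that meet a given union of classes, by repeatedly adding neighbors.

The tags are functions of the colors by (4), and $\{z\}$ is a class. We can therefore follow the branch of $z$ on the quotient. At each opened piece $J$, find its pivot by Lemma 3(b), compute $\kappa_J^*$ and $F_J$, and take the component of $z$. This finds $K$, its cells, and its permitted pivots as unions of classes.

The old blocks that meet $K$ are found in the same way. If $K$ has depth $0$, the only such block is $K$. If $K$ has a parent $J$, they are classes of $\kappa^*_J$ with the opened children of $J$ removed. Those children are the components of $F_J$ that contain a pivot other than that of $J$.

Once $v$ is marked, the quotient also gives $\kappa_K^*$ and the totals in Lemma 5. These objects do not change during step 4, because the old weights and statuses are still in place. The picked node can thus compute the target total of its new block, subtract the weights already written there, and clip the result to $\{-8,\dots,8\}$. Every action is a function of $t$ and the color of the acting node. $\square$

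*Proof of Theorem 1.* Use the denoiser of Lemma 6. Suppose that successful runs on $G$ and $H$ end with the same graph color. By (4), the tagged graphs are equivalent, so $G\cong H$ by Lemma 4. Let $\operatorname{Dec}$ map the graph color of each successful run to the corresponding isomorphism type, and define it arbitrarily elsewhere. For $H\not\cong G$, the event that $\operatorname{Dec}$ returns the type of $G$ has probability at least $1-\delta$ on $G$ and at most $\delta$ on $H$. $\square$

### B.4 Proof of Corollary 1

We sample the classes in a random order, as in order-agnostic autoregressive models [19]. Add a class coordinate, initially blank, and one more mark to the labels. Repeat the following until every node has a class.

1. Pick and mark a node $u$ with a blank class.
2. Run the denoiser of Theorem 1, treating the assigned classes and this mark as attributes.
3. Let $u$ draw its class from the conditional distribution under $\pi(\cdot\mid G)$ given the assigned classes. Then reset all other coordinates.

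Step 3 is possible for the following reason. The graph is connected and $u$ is uniquely marked, so the color of $u$ determines the graph color. After a successful step 2, this determines the isomorphism type of $G$ together with the assigned classes and the mark. By equivariance, the required conditional distribution depends only on this type.

If no pick fails, the chain rule gives the distribution $\pi(\cdot\mid G)$. More precisely, the run can be coupled with an exact sequential sampler so that they agree until the first failed pick. Allow failure probability $\delta/(2n)$ for each execution of steps 1 and 2. The constant $q$ does not depend on the attribute set, so we use $O(C)$ labels and $O(n^3\log(n/\delta))$ steps. $\square$

## C Proof of Theorem 2

We describe a search that prints the graph (C.1), show that constantly many bits per node determine the order of its stack (C.2), and implement it with one layer (C.3).

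### C.1 A search that prints the graph

The search keeps a set $U$ of unvisited nodes and a stack $v_1,\dots,v_k$. The *profile* of a node is its adjacency vector to the current stack. Let $\mathcal P_i$ be the partition of all of $V$ by adjacency to $v_1,\dots,v_i$, with $\mathcal P_0=\{V\}$.

A class $D\in\mathcal P_{k-1}$ has two *sides*, $D\cap N(v_k)$ and $D\setminus N(v_k)$. It is *live* if both sides meet $U$. For nonempty sets $A,B$, put $\ell(A)=\lfloor\log_2|A|\rfloor$ and define the *rank*
$$\rho(A,B)=2\min\{\ell(A),\ell(B)\}+\mathbb I[\ell(A)\ne\ell(B)].$$
The rank has the property
$$|A|\le|B|,\quad|A'|\ge2|A|,\quad|B'|\ge|B|\quad\Longrightarrow\quad\rho(A',B')>\rho(A,B).\tag{5}$$
Indeed, let $s=\ell(A)$, so that $\ell(A')\ge s+1$. If $\ell(B')\ge s+1$, then $\rho(A',B')\ge2s+2>\rho(A,B)$. Otherwise $\ell(B')=\ell(B)=s$, and the two ranks are $2s+1$ and $2s$.

> **Algorithm 2.** Start with $U=V$ and an empty stack. Until both are empty, apply the first applicable rule.
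>
> 1. If the stack is empty, pick a node of $U$ and push it.
> 2. If some class is live, choose one whose sides have maximum rank. Name its sides $L_k,H_k$ with $|L_k|\le|H_k|$. Pick a node of $L_k\cap U$ and push it.
> 3. Otherwise, print "pop" and the profile of each node of $U$, and then pop $v_k$.
>
> Pushing $u$ moves it from $U$ to the top of the stack and prints "push", $x_u$, and the profile of $u$.

Each node is pushed once and popped once, so there are $2|V|$ iterations.

**Lemma 7.** *A graph isomorphic to $G$ can be computed from the printout in polynomial time.*

*Proof.* Number the nodes in the order in which they are pushed. The printout gives their attributes and the stack at all times. Fix a node $u$. We recover its adjacency to each earlier node $v$, by induction on the number of $v$.

If $v$ is on the stack when $u$ is pushed, the adjacency is printed. Otherwise $v=v_k$ was popped while $u\in U$. No class was live at that time, so for nodes of $U$, adjacency to $v_k$ was a function of adjacency to $v_1,\dots,v_{k-1}$. The printed profiles list this function. By induction we know the adjacencies of $u$ to $v_1,\dots,v_{k-1}$, so we can look up its adjacency to $v$. $\square$

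### C.2 Recovering the order of the stack

Each node holds one weight $w(u)\in\{-8,\dots,8\}$, initially zero, and a number $c(u)\in\{0,1,2,3\}$. Let $\nu(m)$ be the exponent of the largest power of two dividing $m\ne0$. The *stored rank* of $v$ is
$$\hat\rho(v)=4\,\nu\big(w(N(v))\big)+c(v).$$
For $i<k$, let $L_i,H_i$ be the sides that were chosen when the current $v_{i+1}$ was pushed.

**Lemma 8.** *By updating $w$ and $c$ in rule 2, we can maintain the following for every stack of height $k$.*

1. *We have $w(V)=0$, and every class of $\mathcal P_0,\dots,\mathcal P_{k-1}$ has an admissible total.*
2. *For $1\le i<k$, we have $\hat\rho(v_i)=\rho(L_i,H_i)$.*
3. *For $1\le i<k$, the set $H_i$ meets $U$.*

*Proof.* Rules 1 and 3 preserve all three properties. In rule 2, use Lemma 1 to distribute the total of each class of $\mathcal P_{k-1}$ admissibly between its sides, treating $L_k\cup H_k$ last. This gives property 1. It preserves $w(N(v_i))$ for $i<k$, because $N(v_i)$ is a union of classes of $\mathcal P_{k-1}$.

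Put $j=\lfloor\rho(L_k,H_k)/4\rfloor=\lfloor\ell(L_k)/2\rfloor$. Then $2^{j+1}\le2\sqrt{|L_k|}$, so the last split can make $w(N(v_k))\equiv2^j\pmod{2^{j+1}}$. Setting $c(v_k)=\rho(L_k,H_k)\bmod4$ gives property 2.

For property 3, let $u\in L_k$ be the pushed node. The set $H_k$ meets $U$ and does not contain $u$. If $u\in H_i$ for some $i<k$, then $L_k\cup H_k\subseteq H_i$, since $\mathcal P_{k-1}$ refines $\mathcal P_i$. So $H_i$ still meets $U$ after $u$ is removed. $\square$

**Lemma 9.** *Let $1\le j<k$, $Z=\{v_1,\dots,v_j\}$ and $z=v_{j+1}$. Let $A$ be the set of nodes whose adjacencies to $Z$ agree with those of $z$. For $v\in Z$, let $B_v$ be the set of nodes whose adjacencies to $Z$ differ from those of $z$ exactly at $v$. Then $v_j$ is the only $v\in Z$ such that*
$$B_v\cap U\ne\emptyset,\qquad|B_v|\ge|A|,\qquad\hat\rho(v)=\rho(A,B_v).$$

*Proof.* We have $A=L_j$ and $B_{v_j}=H_j$, so $v_j$ satisfies the conditions by Lemma 8.

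Suppose that $v=v_i$ with $i<j$ satisfies the first two conditions. Let $D$ be the class of $z$ in $\mathcal P_{i-1}$. The pivot $v_i$ splits $D$ into a side $A'$ containing $z$ and a side $B'$ containing $B_v$. The set $A'$ is the class of $z$ in $\mathcal P_i$, so it contains the class of $z$ in $\mathcal P_{j-1}$, which is $L_j\cup H_j$. Hence $|A'|\ge2|A|$.

When $v_{i+1}$ was chosen, $z$ and the nodes now in $B_v\cap U$ were unvisited. So $D$ was live at that time. By (5) and the choice of a class of maximum rank,
$$\rho(A,B_v)<\rho(A',B')\le\rho(L_i,H_i)=\hat\rho(v).$$
The third condition therefore fails. $\square$

It thus suffices to store the stack as an unordered set with a mark on its top. Repeated use of Lemma 9 lists the stack from top to bottom.

### C.3 Implementation by one layer

A *set program* is a finite program with finitely many registers. Each register holds a subset of $V$ and is initially empty. An instruction can:

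- form a Boolean combination of registers;
- form the set of nodes with a neighbor in a register;
- branch on whether a register is empty;
- pick a node from a nonempty register;
- print a fixed symbol, or the attribute of the node in a singleton register;
- halt.

**Lemma 10.** *One set program, independent of $G$ and $n$, runs Algorithm 2 in $O(n^5)$ instructions, whichever nodes the picks return.*

*Proof.* Constantly many registers hold $U$, the stack set, its top, $w$ and $c$. We loop over a set by repeatedly picking and deleting a node from a copy of it.

An integer of absolute value $O(|V|)$ is stored as a sign and the total size of constantly many registers. Increments, decrements and zero tests cost $O(1)$ instructions. Hence $|S|$, $w(S)$, addition and comparison cost $O(n)$. Repeated halving computes $\ell$, $\nu$ and ranks in $O(n)$ instructions. Subtracting successive odd numbers from $64m$ computes $b(m)$ at the same cost.

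Given $Z$ and $z$, loop over $v\in Z$ and form the set $E_v$ of nodes that disagree with $z$ on adjacency to $v$. This set is $N(v)$ or its complement. Accumulate the sets $S_1$ and $S_2$ of nodes that lie in at least one and at least two of the sets $E_v$. This costs $O(n)$, and gives
$$A=V\setminus S_1,\qquad B_v=E_v\setminus S_2.$$

So one application of Lemma 9 costs $O(n^2)$. Printing one profile, by walking down a copy of the stack set, costs $O(n^3)$. Rule 3 therefore costs $O(n^4)$, including finding the new top.

The computation of $A$ also finds the class of any node in $\mathcal P_{k-1}$. Thus we can enumerate these classes, find a live class of maximum rank, and perform the updates of Lemma 8 in $O(n^2)$ instructions. For the last split, we try the $O(\sqrt n)$ admissible totals in turn. There are at most $2n$ iterations, and the subroutines are nested to constant depth, so constantly many registers suffice. $\square$

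*Proof of Theorem 2.* The label of a node holds its membership bits for the registers, the current position in the program, and a fresh fair coin. All nodes hold the same position.

Boolean operations use the node's own label. The neighborhood operation uses the neighbor sum in (2), and branching uses the global sum. A pick takes one step per round of coin tossing and ends when the global sum shows that one candidate remains. The halting position is absorbing.

These transitions depend on each count $m$ only through $\min(m,2)=m-\operatorname{ReLU}(m-2)$. They form a finite table, which one fixed ReLU network computes exactly.

There are $O(n^5)$ picks. By a union bound, all of them take $O(\log(n/\delta))$ rounds with probability at least $1-\delta$. In that case the program halts within $O(n^5\log(n/\delta))$ steps.

Each histogram shows the position in the program and the attribute of the node in any singleton register. The histograms therefore give the printout and show whether the program has halted. If it has, the decoder applies Lemma 7. Otherwise it reports failure. $\square$

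### C.4 Proof of Corollary 2

Take the denoiser of Theorem 2 with $\delta=1/2$, and add a bit to each label, initially zero. When the simulated run is at time $t$, a zero bit at $v$ remains zero with probability $\theta_{t,x_v,y^{(t)}_v}$ and otherwise becomes one permanently. Use one extra step so that $t=0$ is included.

Let $h_t(x,y)$ be the multiplicity of $(x,y)$ in the histogram of the simulated run at time $t$. The probability that all bits end at zero is
$$P_G(\boldsymbol\theta)=\mathbb E\prod_{t,x,y}\theta_{t,x,y}^{\,h_t(x,y)}.$$
This is the generating polynomial of the histogram sequence.

Some halted histogram sequence has positive probability on $G$. The decoder never errs, so this sequence has probability zero on every $H\not\cong G$. Hence $P_G-P_H$ is a nonzero polynomial. There are finitely many isomorphism types with at most $n$ nodes, so almost every $\boldsymbol\theta$ with entries in $(0,1)$ separates all pairs simultaneously. $\square$
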